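# What Orthogonal Subspace Learning Learns: Exact Loss and Query-Free Selection in Quadratic Black-Box Prompt Tuning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The prompt tuning method of Zhang, Zhang, Gu and Chang repeatedly minimizes a loss over a random $d$-dimensional subspace orthogonal to the earlier minimizers. It then keeps $k$ of the $n$ minimizers and optimizes over their span. We ask what the orthogonality achieves and which minimizers should be kept. We answer both questions for convex quadratic losses on $\mathbb R^D$ of effective rank $r$, when $d,n\ll r\ll D$ with polynomial gaps. The final loss obeys an exact asymptotic formula that interpolates between consecutive conjugate gradient iterates. With enough rounds it saturates at $\lceil\log(D/r)/(2\log(r/d))\rceil$ iterations when this ratio is not an integer, whereas independent subspaces achieve one. An asymptotically optimal selection can be made from the dimensions alone, by solving a design problem for polynomial regression. When $d$ is a small constant fraction of $r$, orthogonality entirely removes the ridge bias of random-projection ensembles.

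**KEYWORDS:** Black-box prompt tuning, random subspaces, Krylov methods, optimal design

## 1 INTRODUCTION

A language model that is available only through an API must be adapted without gradients. Continuous prompts have too many coordinates for most derivative-free methods, so Black-Box Tuning (BBT) [2] searches a random low-dimensional subspace through the initial prompt. This is justified when the subspace dimension is at least the intrinsic dimension of the loss [3]. Below that dimension, one subspace may achieve very little.

Zhang et al. [1] combine several such searches. Each starts from the same initial prompt and uses a subspace orthogonal to all previous solutions. An $\ell_0$ constraint then selects a few solutions as a basis for the final search. Their theory concerns the optimizer used for selection. The quality of the learned subspace is assessed experimentally.

It is not evident that orthogonality should help. The base point never moves, so no search sees the residual left by another. Moreover, when the intrinsic dimension is low, almost all of the length of each solution lies in directions that barely affect the loss.

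We show that orthogonality nevertheless makes the *round number* of a solution carry curvature information. For quadratic losses and exact subspace minimization, our contributions are as follows.

- We determine the final loss up to $o(1)$, including the transitions between consecutive conjugate gradient (CG) values (Theorem 1).
- We show that a selection fixed in advance is asymptotically as good as the global solution of the $\ell_0$ problem. In one regime, the rounds to keep cluster at Chebyshev points (Remark 1).
- When $d$ is a small constant fraction of $r$, we prove that the orthogonal method reaches the minimum loss. No weighting of the same number of independent solutions does so (Theorem 2).

## 2 RELATED WORKS

### 2.1 Random-Subspace Optimization

Averaging independent random-projection least squares solutions produces a shrinkage estimator [7]. The sharpest descriptions identify it with ridge regression [8, 9] and give the risk of finite ensembles [9, 10]. These results use independence between ensemble members. Theorem 2 shows that the ridge limit fails under the dependence introduced in [1].

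Sketch-and-project methods move the base point after each solve and converge linearly [11, 12]. Their orthogonalized variants have been connected to Krylov methods [13], and sketched boosting has an exact high-dimensional theory [14]. All of these use updated residuals, which are absent here.

Our one-round estimate is an elementary Gaussian version of an anisotropic resolvent estimate [15], closely related to the equivalence in [8]. The new work lies in following polynomially many dependent rounds, uniformly over all weights and selections. The Chebyshev design is due to Kiefer and Wolfowitz [16].

### 2.2 Black-Box Prompt Learning

Zheng et al. [4] learn prompt subspaces by meta-learning. Cai et al. [5] find experimentally that one random subspace can miss good prompts despite low intrinsic dimension. Cheng et al. [6] use a quadratic model to predict the quality of one random subspace. We know of no earlier analysis of the span generated in [1].

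## 3 SUBSPACE LEARNING FOR A QUADRATIC LOSS

### 3.1 Brief Review of Black-Box Prompt Tuning

Place the initial prompt at the origin. BBT minimizes $\mathcal L(Az)$ over $z\in\mathbb R^d$ for a Gaussian matrix $A\in\mathbb R^{D\times d}$. We study

$$\mathcal L(p)=\mathcal L(0)-b^\top p+\tfrac12p^\top Hp,\qquad H\succeq0,$$

which includes the squared loss of a model linearized in its prompt. Progress is measured by

$$\Psi(p)=2(\mathcal L(0)-\mathcal L(p))=2b^\top p-p^\top Hp .$$

### 3.2 The Three-Phase Algorithm

Algorithm 1 is the method of [1] with every minimization performed exactly. We realize its orthogonality requirement by projecting a fresh Gaussian matrix. Our $n$ is called $d'$ in [1].

**Algorithm 1** Orthogonal subspace learning and selection

1. *Learning.* For $i=1,\dots,n$, let $P_{i-1}$ project onto $\operatorname{span}(p_1,\dots,p_{i-1})^\perp$. Draw a standard Gaussian $G_i\in\mathbb R^{D\times d}$, and let $p_i$ minimize $\mathcal L$ on the range of $P_{i-1}G_i$.
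2. *Selection.* Choose $I\subseteq\{1,\dots,n\}$ with $|I|=k$.
3. *Tuning.* Minimize $\mathcal L$ on $\operatorname{span}(p_i:i\in I)$.

Let $\operatorname{Gain}(I)$ be the value of $\Psi$ at the output. The global solution of the $\ell_0$ selection problem attains $\operatorname{Gain}_k=\max_{|I|=k}\operatorname{Gain}(I)$. The *independent variant* replaces every $P_{i-1}$ by the identity.

## 4 ANALYSIS

### 4.1 Notations and Definitions

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|v\|_H^2=v^\top Hv$, and $y_I$ for the restriction of $y$ to $I$. Limits are taken as $D\to\infty$, in probability for random quantities. We normalize $\|H\|=1$, so that $r=\operatorname{tr}H$ is the effective rank. Put

$$\varepsilon=\frac dr,\qquad \rho=\frac rD,\qquad \alpha=\frac dD=\varepsilon\rho,\qquad t=\alpha n,\qquad T=\min(1,t).$$

### 4.2 Problem Formulation

**Assumption 1.** *We have $b\in\operatorname{range}H$ and $\|b\|=1$. The spectral measure of $H$ at $b$ converges weakly to a measure $\nu$ with infinite support, and $b^\top H^\dagger b\to g_\infty:=\int x^{-1}d\nu<\infty$.*

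**Assumption 2.** *For a fixed $\delta\in(0,1)$ and a sufficiently small absolute constant $c_0$,*

$$D^\delta\le d\le c_0r,\qquad r\le D^{1-\delta},\qquad 1\le k\le n\le D^{-\delta}r,\qquad n\to\infty .$$

Some bound on $n$ is natural: if $H$ has rank of order $r$, then $O(r)$ generic directions already span a minimizer.

The limiting gain of $j$ CG iterations from the origin is

$$g_j=\max_{\deg f<j}\int(2f-xf^2)\,d\nu,\qquad g_0=0 .$$

Let $\pi_j$ be the monic orthogonal polynomials for $x\,d\nu$, and let $h_j=\int x\pi_j^2\,d\nu$. Expanding $f$ in this basis gives

$$g_{j+1}-g_j=\Big(\int\pi_j\,d\nu\Big)^2\Big/h_j>0. \tag{1}$$

The inequality is strict because otherwise $\pi_j$ would be $\nu$-orthogonal to $1,x,\dots,x^j$, and hence to itself. Density of polynomials in $L^2(x\,d\nu)$ gives $g_j\uparrow g_\infty$.

The following quantities depend only on the dimensions:

$$\sigma_j(I)=\frac{\varepsilon^{2j+1}}{(j!)^2}\min_{\substack{f\text{ monic}\\ \deg f=j}}\sum_{i\in I}e^{-\alpha i}f(\alpha i)^2,\qquad \sigma_j=\max_{|I|=k}\sigma_j(I), \tag{2}$$

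$$\lambda_j=\varepsilon\min(k,1/\alpha)\,(\varepsilon T)^{2j}. \tag{3}$$

Maximizing (2) is the optimal design problem for the leading coefficient in weighted polynomial regression. Lemma 4 shows that $\sigma_j\asymp\lambda_j$ for fixed $j<k$.

### 4.3 Main Results

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $d\le D^{-\delta}r$. Let $j$ be the largest index with $\lambda_j\ge\varepsilon$, or $j=0$ if there is none. Then*

$$\operatorname{Gain}_k=g_j+(g_{j+1}-g_j)\frac{h_j\sigma_j}{1+h_j\sigma_j}+o(1). \tag{4}$$

*Every deterministic $I$ with $|I|=k$ and $\sigma_j(I)\sim\sigma_j$ satisfies $\operatorname{Gain}(I)=\operatorname{Gain}_k+o(1)$.*

Thus selection needs no loss queries once $(D,r,d,n,k)$ is known. Since $\lambda_{j+1}\le\varepsilon^2\lambda_j$ and $\sigma_j\asymp\lambda_j$, the theorem has the following consequence.

**Corollary 1.** *Under the same assumptions, if $\lambda_{J-1}\to\infty$ and $\lambda_J\to0$, then $\operatorname{Gain}_k\to g_J$. For $J=0$ the first condition is omitted. In particular, if $k\ge D/d$ and*

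$$\frac{\log(D/r)}{2\log(r/d)}\to\theta\notin\mathbb Z,$$

*then $\operatorname{Gain}_k\to g_{\lceil\theta\rceil}<g_\infty$.*

**Remark 1.** The design problem is explicit in three regimes.

- If $k\alpha\to\infty$, the norm of the monic Laguerre polynomial gives $\sigma_j\sim\varepsilon^{2j}/\rho$. The first $k$ rounds are asymptotically optimal.
- If $k=n$ and $t\to0$, the Legendre norm gives $\sigma_j\sim n\varepsilon(\varepsilon t)^{2j}(j!)^2/[((2j)!)^2(2j+1)]$.
- If $t\to0$, $k\to\infty$, $k/n\to0$ and $j\ge1$, the empirical measure of $I/n$ can approximate any probability measure on $[0,1]$. The Kiefer–Wolfowitz design [16] then gives $\sigma_j\sim k\varepsilon(\varepsilon t)^{2j}4^{1-2j}/(j!)^2$. It keeps the rounds near $n(1-\cos(\pi l/j))/2$ for $0\le l\le j$, with proportion $1/(2j)$ at each end and $1/j$ at each interior point.

The next result includes the case $d\asymp r$.

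**Theorem 2.** *Let Assumptions 1 and 2 hold, with $k=n$.*

*(a) For Algorithm 1, if $r/d=D^{o(1)}$ and $t\ge\log^2D$, then $\operatorname{Gain}_n\to g_\infty$. The excess loss therefore tends to zero.*

*(b) For the independent variant, if $n\varepsilon\to\infty$, then*

$$\operatorname{Gain}_n=\frac{(b^\top v)^2}{v^\top Hv}+o(1),\qquad v=(\mathrm{Id}+\varepsilon_1H)^{-1}b,$$

*for a deterministic $\varepsilon_1\in[\varepsilon/2,2\varepsilon]$. This value stays bounded away from $g_\infty$, and tends to $g_1$ if $\varepsilon\to0$.*

Part (b) is the known ridge equivalence, extended to weights chosen after seeing the solutions. We include it as the baseline.

**Remark 2.** Informally, orthogonality removes the initial gradient from the search space at a rate that depends on curvature. As a result, the normalized solution of round $i$ contains the $m$-th Krylov direction with weight about $\sqrt\alpha\,e^{-\alpha i/2}(\varepsilon\alpha i)^m/m!$. It also contains noise of squared $H$-norm about $\rho$. Separating the Krylov directions is therefore a polynomial regression on the round number.

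## 5 WORKED EXAMPLES

### 5.1 Setup

Let $H$ have eigenvalues $l/m$ for $1\le l\le m$, with all others zero. Let the corresponding squared coordinates of $b$ be proportional to $l$. Then $d\nu=2x\,dx$, and $J$ CG iterations leave the fraction

$$\min_{\deg f\le J,\ f(0)=1}\int_0^1f^2\,dx=(J+1)^{-2}$$

of the initial excess loss. Take $r\asymp D^{0.6}$ and $d\asymp D^{0.57}$.

### 5.2 Results

The entries below are limits computed from the theorems, not simulations.

| Subspaces | $n$ | $k$ | CG iterations | Remaining fraction |
|---|---|---|---|---|
| Independent | $D^{0.5}$ | $n$ | 1 | $1/4$ |
| Orthogonal | $D^{0.2}$ | $n$ | 1 | $1/4$ |
| Orthogonal | $D^{0.5}$ | $D^{0.2}$ | 3 | $1/16$ |
| Orthogonal | $D^{0.4}$ | $n$ | 4 | $1/25$ |
| Orthogonal | $D^{0.5}$ | $n$ | 7 | $1/64$ |
| Orthogonal | $D^{0.58}$ | $n$ | 7 | $1/64$ |

### 5.3 Ablations

*Effect of selection.* The second and third rows tune the same number of parameters. Selecting them from a longer run reduces the excess loss fourfold. A bounded $k$, however, gives zero limiting gain.

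*Effect of subspace dimension.* With $n\asymp D^{0.5}$ and $k=n$, raising $d$ to $\lfloor c_0r\rfloor$ makes the excess loss vanish.

*Effect of ambient dimension.* By Corollary 1, appending coordinates on which the loss does not depend can *improve* the saturation value, provided $D/d\le k$ and the assumptions continue to hold.

## 6 CONCLUSIONS

For quadratic losses of low effective rank, orthogonality lets searches from a fixed base point match several CG iterations. The best selection is then given by a classical design problem. These results describe the learned subspace under exact solves. They do not give API-call counts or cover the ten-round experiments of [1]. Nonquadratic losses and the range $n\asymp r$ remain open.

## APPENDIX

## A PRELIMINARY LEMMAS

This section uses Assumption 2 but not the extra condition $d\le D^{-\delta}r$. Put $\ell=\log D$ and $\eta=\sqrt\varepsilon+D^{-\delta/3}$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $D$.

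We use Gaussian concentration for Lipschitz functions and two further inequalities.

*Hanson–Wright* [17]. For a standard Gaussian vector $\chi$ and a fixed matrix $Z$,

$$\Pr(|\chi^\top Z\chi-\operatorname{tr}Z|>x)\le2\exp\big(-c\min(x^2/\|Z\|_F^2,\ x/\|Z\|)\big).$$

Apply this on a $1/4$-net of the sphere in $\mathbb R^d$. For fixed $0\preceq K\preceq\mathrm{Id}$ and standard Gaussian $G\in\mathbb R^{D\times d}$, we obtain

$$\|G^\top KG-(\operatorname{tr}K)\mathrm{Id}\|\le C(\sqrt{d\operatorname{tr}K}+d)\quad\text{w.o.p.} \tag{5}$$

*Matrix Freedman* [18]. Suppose a symmetric $n\times n$ martingale starts at zero, has increments of norm at most $L$, and has predictable quadratic variation of norm at most $v$. Then its largest eigenvalue exceeds $x$ with probability at most $n\exp(-\frac{x^2/2}{v+Lx/3})$.

### A.1 One Round

Let $\varphi(x)=1/\max(x,r/2)$. For an orthogonal projection $P$, define $\tau(P)=\mathbb E\operatorname{tr}\varphi(G^\top PHPG)$.

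The matrix $G^\top PHPG$ has the same law as $G^\top H^{1/2}PH^{1/2}G$, whose eigenvalues are monotone in $P$. Since $\varphi$ is $4/r^2$-Lipschitz,

$$|\tau(P)-\tau(P')|\le\frac{4d}{r^2}\operatorname{tr}((P-P')H)\qquad\text{for }P'\preceq P. \tag{6}$$

The function $s\mapsto\varphi(s^2)$ is $6r^{-3/2}$-Lipschitz, and the vector of singular values is $1$-Lipschitz in Frobenius norm. Gaussian concentration therefore gives

$$|\operatorname{tr}\varphi(G^\top PHPG)-\tau(P)|\le C\ell\sqrt d\,r^{-3/2}\quad\text{w.o.p.} \tag{7}$$

**Lemma 1.** *Fix a projection $P$ of rank at least $D-n$ with $\operatorname{tr}((\mathrm{Id}-P)H)\le2n\rho$, and a unit vector $u$ in its range. Set $A=PG$, $W=A^\top HA$, and*

$$p=AW^{-1}A^\top u,\quad q=p/\|p\|,\quad \kappa=\tau(P)/\|p\|,\quad \xi=q+\tau(P)PHq-\kappa u .$$

*Then $\tau(P)=\varepsilon(1+O(\eta))$. Moreover, the following hold w.o.p., uniformly in $P$, $u$ and $w$.*

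*(a) Both $u^\top q$ and $\kappa$ equal $\sqrt\alpha(1+O(\eta))$, and $q^\top Hq=\rho(1+O(\eta))$.*

*(b) For each fixed $w$ with $\|w\|\le1$, we have $|w^\top\xi|\le C\ell/\sqrt D$.*

*Proof.* By (5) and chi-square concentration,

$$W=r(\mathrm{Id}+O(\eta)),\qquad A^\top A=D(\mathrm{Id}+O(\eta)),\qquad \|A^\top u\|^2=d(1+O(\eta)).$$

Hence $u^\top p=p^\top Hp=\varepsilon(1+O(\eta))$ and $\|p\|^2=Ddr^{-2}(1+O(\eta))$. Together with (7), this proves the estimate of $\tau(P)$ and part (a).

For (b), we may take $w$ to be a unit vector in the range of $P$, since $\xi$ lies in that range. Write $A=A'+w\chi^\top$, where $A'=(P-ww^\top)G$ and $\chi=G^\top w$ are independent. Let $W'=A'^\top HA'$, $z=W^{-1}A^\top u$ and $e=u-Hp$. Then $\|e\|\le2$ and $w^\top p=\chi^\top z$. The normal equation $A^\top e=0$ reads

$$W'z=\chi\,(w^\top e)+A'^\top u-A'^\top Hw\,(w^\top p).$$

Multiplying by $\chi^\top W'^{-1}$ gives

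$$w^\top p=(\chi^\top W'^{-1}\chi)\,w^\top e+\chi^\top W'^{-1}A'^\top u-(\chi^\top W'^{-1}A'^\top Hw)\,w^\top p .$$

W.o.p., $\|W'^{-1}\|\le2/r$, and both $\|A'^\top u\|$ and $\|A'^\top Hw\|$ are at most $2\sqrt d$. Conditionally on $A'$, the two linear forms in $\chi$ are therefore $O(\ell\sqrt d/r)$ w.o.p. By Hanson–Wright, (7) and (6), the quadratic form is $\tau(P)+O(\ell\sqrt d/r)$. It follows first that $w^\top p=O(1)$, and then that

$$w^\top(p-\tau(P)e)=O(\ell\sqrt d/r).$$

Dividing by $\|p\|$ proves (b). □

### A.2 All Rounds

Let $\mathcal V_i=\operatorname{span}(p_1,\dots,p_i)$, $\mathcal K_i=\mathcal V_i+\operatorname{span}(b)$, $q_i=p_i/\|p_i\|$ and $u_i=P_ib/\|P_ib\|$. Conditionally on the past, $q_i$ is the vector $q$ of Lemma 1 for $(P,u)=(P_{i-1},u_{i-1})$.

Let $\mathcal E_i$ be the event that part (a) holds in rounds $1,\dots,i$. On $\mathcal E_{i-1}$, the vector $u_{i-1}$ is well defined and

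$$\operatorname{tr}((\mathrm{Id}-P_{i-1})H)=\sum_{l<i}q_l^\top Hq_l\le2n\rho .$$

So the lemma applies again, and $\mathcal E_n$ holds w.o.p. By (6), the numbers $\varepsilon_i=\tau(P_{i-1})$ satisfy

$$|\varepsilon_i-\varepsilon_1|\le8\varepsilon n/D. \tag{8}$$

Put $c_i=u_{i-1}^\top q_i$ and $s_i=(1-c_i^2)^{1/2}$. Define $\omega_i$ by the first identity below; the second follows from it:

$$q_i=c_iu_{i-1}+s_i\omega_i,\qquad u_i=s_iu_{i-1}-c_i\omega_i .$$

Then $b,\omega_1,\dots,\omega_i$ form an orthonormal basis of $\mathcal K_i$. Let $Q$ and $\Omega$ have columns $q_i$ and $\omega_i$. The recursion gives

$$Q=b\beta^\top+\Omega B,\qquad B^\top B=\mathrm{Id}-\beta\beta^\top, \tag{9}$$

where $B$ is upper triangular and

$$\beta_i=c_i\prod_{a<i}s_a,\qquad B_{ii}=s_i,\qquad B_{li}=-c_lc_i\prod_{l<a<i}s_a\quad(l<i). \tag{10}$$

Let $\Pi_{i-1}$ project onto $\mathcal K_{i-1}^\perp$. With $\xi_i$ from Lemma 1, set

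$$\gamma_i=\Pi_{i-1}\xi_i=s_i\omega_i+\varepsilon_i\Pi_{i-1}Hq_i .$$

Collecting these columns in a matrix $\Gamma$ gives the exact identity

$$\Gamma=\Omega(S-N)+\tilde HQE. \tag{11}$$

Here $S=\operatorname{diag}(s_i)$, $E=\operatorname{diag}(\varepsilon_i)$, $\tilde H=(\mathrm{Id}-bb^\top)H$, and $N$ is the strictly upper triangular part of $\Omega^\top HQE$.

By dyadic splitting, the strictly upper triangular part of a matrix is a sum of $\lceil\log_2n\rceil$ direct sums of its submatrices. Consequently

$$\|N\|\le C\varepsilon\log n\,\|H^{1/2}\Omega\|\,\|H^{1/2}Q\|\le C\varepsilon\log n. \tag{12}$$

**Lemma 2.** *W.o.p., $\|\rho^{-1}\Gamma^\top H\Gamma-\mathrm{Id}\|\le C\eta+o(1)$. For each deterministic $w$ of bounded norm, $\|\Gamma^\top w\|=o(\sqrt\rho)$ w.o.p. The same statements hold for the independent variant with $\gamma_i=\xi_i$.*

*Proof.* Set $\gamma_i=0$ outside $\mathcal E_i$, so that $\|\gamma_i\|\le2$ always. Let $w$ be determined by the first $i-1$ rounds, with $\|w\|\le1$. Lemma 1(b), applied to $\Pi_{i-1}w$ (or to $w$ in the independent variant), gives

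$$|w^\top\gamma_i|\le C\ell/\sqrt D\ \text{ w.o.p.},\qquad \mathbb E_{i-1}(w^\top\gamma_i)^2\le C\ell^2/D. \tag{13}$$

Since $n/D\le D^{-\delta}\rho$, the claim about $\Gamma^\top w$ follows.

On $\mathcal E_n$ we have $\|\gamma_i-q_i\|_H\le C\sqrt\alpha+C\varepsilon\sqrt\rho$. Thus the diagonal entries of $\Gamma^\top H\Gamma$ are $\rho(1+O(\eta))$.

Let $U$ be the strictly upper triangular part of $\Gamma^\top H\Gamma$. Let $\Gamma_{<i}$ be $\Gamma$ with columns $i,\dots,n$ set to zero, and define

$$x_i=\Gamma_{<i}^\top H\gamma_i/\|H\Gamma_{<i}\|,$$

with $0/0=0$. By (13), for $L=Cn\ell^2/D$, we have $\|x_i\|^2\le L$ w.o.p. and $\sum_i\mathbb E_{i-1}x_ix_i^\top\preceq L\,\mathrm{Id}$.

Center the matrices $x_ix_i^\top\mathbf 1\{\|x_i\|^2\le L\}$ conditionally on the past. The resulting martingale has increments of norm at most $L$ and predictable variation at most $L^2$. Matrix Freedman gives $\|\sum_ix_ix_i^\top\|\le L(1+\ell^2)$ w.o.p. The $i$-th column of $U$ is $\|H\Gamma_{<i}\|x_i$, so

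$$\|U\|\le C\ell^2\sqrt{n/D}\,\|H\Gamma\|=o(\sqrt\rho)\,\|H^{1/2}\Gamma\|.$$

Since $\|H^{1/2}\Gamma\|^2\le2\rho+2\|U\|$, we conclude that $\|H^{1/2}\Gamma\|=O(\sqrt\rho)$ and $\|U\|=o(\rho)$. □

## B PROOF OF THEOREM 1

Now $\varepsilon\le D^{-\delta}$, so $\eta\to0$. Put $M=\lceil1/\delta\rceil$. Since $\lambda_m\le D\varepsilon^{2m}$, the index $j$ in the theorem is at most $M$. We work on the events of Appendix A. Constants may depend on $\delta$ and $\nu$.

### B.1 Reduction to Finitely Many Coefficients

By (12), $S-N=\mathrm{Id}+o(1)$. Define

$$B_1=(S-N)^{-1}B,\qquad X=\mathrm{Id}-\varepsilon_1^{-1}EB_1,\qquad R=(\mathrm{Id}+\varepsilon_1\tilde H)^{-1}.$$

Then $\|B_1-B\|=o(1)$, $\|X\|\le3$ and $\|R\|\le2$. Eliminating $\Omega$ from (9) and (11) gives

$$(\mathrm{Id}+\varepsilon_1\tilde H)Q=b\beta^\top+\Gamma B_1+\varepsilon_1\tilde HQX .$$

Iterating this identity yields

$$Q=\sum_{m\ge0}\varepsilon_1^mR^{m+1}\tilde H^m(b\beta^\top+\Gamma B_1)X^m .$$

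Since $\|\tilde H\Gamma\|=O(\sqrt\rho)$, the terms containing $\Gamma$ sum to $\Gamma B_1+O(\varepsilon\sqrt\rho)$. The other terms with $m>M$ sum to $O(\varepsilon^{M+1})=o(\sqrt\rho)$.

For $0\le m\le M$ and $y\in\mathbb R^n$, put

$$v_m=R^{m+1}\tilde H^mb,\qquad \zeta_m=\rho^{-1/2}\varepsilon_1^m(X^\top)^m\beta,\qquad a_m=\zeta_m^\top y .$$

We have shown that, uniformly in $y$,

$$\rho^{-1/2}Qy=\sum_{m\le M}a_mv_m+\rho^{-1/2}\Gamma B_1y+o(\|y\|).$$

The vectors $v_m$ are deterministic, so Lemma 2 gives $\|\Gamma^\top Hv_m\|=o(\sqrt\rho)$. Also $\Gamma^\top b=0$, and (9) gives $\|By\|^2=\|y\|^2-\rho a_0^2$.

Define monic polynomials by $\psi_0=1$ and $\psi_{m+1}=x\psi_m-\int x\psi_m\,d\nu$. Assumption 1 gives $v_m=\psi_m(H)b+o(1)$. Expanding $\Psi$ and applying Lemma 2 to the noise term, we obtain

$$\Psi(\rho^{-1/2}Qy)=\Phi(a)-\|y\|^2+o(1+\|a\|^2+\|y\|^2), \tag{14}$$

uniformly in $y$. Here

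$$\Phi(a)=\int(2f_a-xf_a^2)\,d\nu,\qquad f_a=\sum_{m\le M}a_m\psi_m .$$

Since $\nu$ has infinite support, $\Phi(a)\le C-c\|a\|^2$.

### B.2 Identification of the Coefficients

For a monic polynomial $f$ of degree $m$, define $\zeta[f]\in\mathbb R^n$ by

$$\zeta[f]_i=\varepsilon^{m+1/2}e^{-\alpha i/2}f(\alpha i)/m!,$$

and put $\hat\zeta_m=\zeta[x^m]$. Then $\sigma_m(I)=\min_f\|\zeta[f]_I\|^2$. This is the squared distance from $(\hat\zeta_m)_I$ to the span of the vectors $(\hat\zeta_l)_I$ with $l<m$.

**Lemma 3.** *Uniformly over $|I|=k$ and $m\le M$,*

$$\|(\hat\zeta_m)_I\|\le C\sqrt{\lambda_m},\qquad \|(\zeta_m-\hat\zeta_m)_I\|=o(\sqrt{\lambda_m}).$$

*Proof.* We use a norm that controls all selections at once:

$$\|y\|_*=\max\big(\|y\|/\sqrt T,\ \|y\|_\infty/\sqrt\alpha\big).$$

It satisfies $\|y_I\|\le\sqrt{\min(1,k\alpha)}\,\|y\|_*$. For a matrix $Z$, let $\|Z\|_*$ be the induced norm of $y\mapsto Z^\top y$. We will use that $(\alpha i)^me^{-\alpha i/8}\le CT^m$ for $i\le n$, and that the vector $(\sqrt\alpha e^{-\alpha i/8})_{i\le n}$ has bounded $*$-norm. These facts already prove the first claim.

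*Step 1: replacing $X$ by $X_0=\mathrm{Id}-B$.* By (10),

$$\beta_i=\sqrt\alpha(1+o(1))e^{-(1+o(1))\alpha i/2}, \tag{15}$$

uniformly in $i$. In particular, $\|\beta\|_*\le C$. Equations (9) and (11) give

$$\|H^{1/2}Q\|\le C\sqrt T+\|H^{1/2}\Omega\|,\qquad \|H^{1/2}\Omega\|\le C\sqrt\rho+C\varepsilon\|H^{1/2}Q\|.$$

Both norms are therefore $O(\sqrt{T+\rho})$. Since $\alpha/T=\max(\alpha,1/n)$, inequality (12) improves to

$$\|N\|\le C(\varepsilon T+\alpha)\log n=o(T).$$

The $i$-th column of $N$ has norm at most

$$C\varepsilon\|H^{1/2}\Omega\|\,\|q_i\|_H\le C\sqrt{\alpha(\varepsilon T+\alpha)}=o(\sqrt{\alpha T}).$$

These two bounds give $\|N\|_*=o(T)$. We also have $\|S-\mathrm{Id}\|_*=O(\alpha)=o(T)$, and (8) gives $\|\varepsilon_1^{-1}E-\mathrm{Id}\|_*=O(n/D)=o(T)$.

By (10), the absolute row and column sums of $X_0$ are $O(T)$, so $\|X_0\|_*=O(T)$. It follows that $\|X-X_0\|_*=o(T)$, and hence

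$$\|(X^\top)^m\beta-(X_0^\top)^m\beta\|_*=o(T^m).$$

*Step 2: $X_0$ performs discrete integration.* If $y_i=\beta_if_i$, then (10) gives

$$(X_0^\top y)_i=\beta_i\Big[(1-s_i)f_i+\sum_{l<i}\frac{c_l^2}{s_l}f_l\Big].$$

Here $1-s_i=O(\alpha)$ and $c_l^2/s_l=\alpha(1+o(1))$. By induction on $m\ge1$,

$$((X_0^\top)^m\beta)_i=\beta_i\Big[(1+o(1))\frac{(\alpha i)^m}{m!}+O\big(\alpha(\alpha i)^{m-1}\big)\Big].$$

Together with (15) and $\alpha=o(T)$, this gives, for $0\le m\le M$,

$$\Big|((X_0^\top)^m\beta)_i-\sqrt\alpha\,e^{-\alpha i/2}\frac{(\alpha i)^m}{m!}\Big|\le o(T^m)\sqrt\alpha\,e^{-\alpha i/8}.$$

Combining the two steps and using $\varepsilon_1\sim\varepsilon$ gives $\|\zeta_m-\hat\zeta_m\|_*=o(\rho^{-1/2}(\varepsilon T)^m)$. Restriction to $I$ proves the second claim. □

**Lemma 4.** *Let $j\le M$ and $j<k$.*

*(a) We have $\sigma_j\asymp\lambda_j$.*

*(b) For every $I$ of size $k$ and every $\Lambda\ge1$, some monic $f$ of degree $j$ has all its roots in $[0,\Lambda T]$ and satisfies $\|\zeta[f]_I\|^2\le\sigma_j(I)+Ce^{-\Lambda/2}\lambda_j$.*

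*(c) If $|I|=k$ and $\sigma_j(I)\ge\sigma_j/2$, the Gram matrix of the vectors $(\hat\zeta_m)_I/\sqrt{\lambda_m}$, $0\le m\le j$, has eigenvalues bounded above and away from zero.*

*Proof.* (a) The upper bound follows from Lemma 3. For the lower bound, set

$$n'=\min(n,\lfloor1/\alpha\rfloor),\qquad h=\lfloor n'/(j+1)\rfloor,\qquad l=\lfloor\min(k,n')/(j+1)\rfloor .$$

Choose $I$ to contain the $l$ disjoint progressions $\{i,i+h,\dots,i+jh\}$, $1\le i\le l$. For monic $f$ of degree $j$, the $j$-th difference of $f(\alpha\,\cdot)$ along each progression is $j!(\alpha h)^j$. Each progression therefore contains a point where $|f|\ge j!(\alpha h/2)^j$, and the exponential weight there is at least $1/e$. Now use $\alpha h\asymp T$ and $l\asymp\min(k,1/\alpha)$.

(b) Take a minimizing polynomial in (2), and replace each complex root by its nearest point in $[0,\Lambda T]$. This does not increase the modulus of the polynomial on that interval. Points $\alpha i>\Lambda T$ occur only if $T=1$, and there $|f(\alpha i)|\le(\alpha i)^j$. Their contribution is controlled by

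$$\sum_{i\in I,\ \alpha i>\Lambda}e^{-\alpha i}(\alpha i)^{2j}\le Ce^{-\Lambda/2}\min(k,1/\alpha).$$

(c) For $m<j$, perform the same root replacement in degree $m$ and multiply the result by $x^{j-m}$. This gives

$$\sigma_j(I)/\lambda_j\le C\Lambda^{2j}\sigma_m(I)/\lambda_m+Ce^{-\Lambda/2}.$$

Taking $\Lambda$ to be a large constant shows that $\sigma_m(I)/\lambda_m\ge c$. The Gram matrix has bounded entries by Lemma 3, and its determinant is $\prod_{m\le j}\sigma_m(I)/\lambda_m$. □

### B.3 Completion of the Proof

It suffices to argue along subsequences on which $j$ is constant and $\sigma_j\to\sigma\in[0,\infty]$. The definition of $j$ gives

$$\lambda_m\ge1/\varepsilon\to\infty\quad(m<j),\qquad \lambda_m<\varepsilon\to0\quad(m>j). \tag{16}$$

If $j\ge1$, then $k\ge\lambda_0/\varepsilon\to\infty$. So Lemma 4 applies in every case.

Let $F$ be the maximum of $\Phi(a)-a_j^2/\sigma$ over vectors with $a_m=0$ for $m>j$. For $\sigma=0$, the penalty means the constraint $a_j=0$. Write $f_a$ as $a_j\pi_j$ plus a polynomial of lower degree. Orthogonality and (1) give

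$$F=g_j+\frac{(\int\pi_j\,d\nu)^2}{h_j+1/\sigma}=g_j+(g_{j+1}-g_j)\frac{h_j\sigma}{1+h_j\sigma},$$

with the natural values at $\sigma=0$ and $\sigma=\infty$. We show that the gains converge to $F$.

*Upper bound.* Let $I$ and $y$, supported on $I$, attain $\operatorname{Gain}_k$ in (14). Since $\operatorname{Gain}_k\ge0$, both $a$ and $y$ are bounded. Lemma 3 and (16) give $a_m\to0$ for $m>j$. This settles the case $\sigma=\infty$.

If $\sigma<\infty$, then $\lambda_j$ is bounded. Fix $\Lambda$ and take $f$ from Lemma 4(b). The bound on its roots implies

$$\zeta[f]=\hat\zeta_j+\sum_{m<j}\mu_m\hat\zeta_m,\qquad |\mu_m|\le C\Lambda^j\sqrt{\lambda_j/\lambda_m}.$$

For $m<j$, we have $\hat\zeta_m^\top y=a_m+o(\sqrt{\lambda_m})=o(\sqrt{\lambda_m})$. Hence $\zeta[f]^\top y=a_j+o(1)$, and Cauchy–Schwarz gives

$$a_j^2\le(\sigma_j+Ce^{-\Lambda/2}\lambda_j)\|y\|^2+o(1).$$

Let $D\to\infty$ and then $\Lambda\to\infty$. Every limit point of $(a,\|y\|)$ satisfies $a_j^2\le\sigma\|y\|^2$. By (14), $\limsup\operatorname{Gain}_k\le F$.

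*Lower bound.* Take $I$ with $\sigma_j(I)\sim\sigma_j$, and a maximizer $a^*$ in the definition of $F$. Let $Z$ be the Gram matrix of the vectors $(\zeta_m)_I/\sqrt{\lambda_m}$, $0\le m\le j$. By Lemmas 3 and 4(c), $Z^{-1}$ is bounded and

$$(Z^{-1})_{jj}=\lambda_j/\sigma_j(I)+o(1).$$

Let $y$ be the shortest vector supported on $I$ that satisfies $\zeta_m^\top y=a_m^*$ for $m\le j$. Then

$$\|y\|^2=\tilde a^\top Z^{-1}\tilde a,\qquad \tilde a_m=a_m^*/\sqrt{\lambda_m}.$$

By (16), this tends to $(a_j^*)^2/\sigma$ when $0<\sigma<\infty$, and to zero in the two endpoint cases. In particular $y$ is bounded, so $\zeta_m^\top y\to0$ for $m>j$. Equation (14) gives $\liminf\operatorname{Gain}(I)\ge F$. This proves both assertions of the theorem. □

## C PROOF OF THEOREM 2

*(a)* Put $\Lambda=C\ell/\varepsilon=D^{o(1)}$. We use two observations.

First, let $v=Qy\in\mathcal V_i$. By (11),

$$Hv=v'+\Gamma E^{-1}y,\qquad v'=b(b^\top Hv)-\Omega(S-N)E^{-1}y .$$

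Since $S-N$ is upper triangular, $v'\in\mathcal K_i$. By (12) and Lemma 2,

$$\|v'\|\le\Lambda\|v\|,\qquad \|Hv-v'\|_H\le\Lambda\sqrt\rho\,\|v\|. \tag{17}$$

Second, $\mathcal K_i=\mathcal V_i\oplus\operatorname{span}(u_i)$. For $i'>i$, every unit vector of $\mathcal K_i$ therefore lies within distance

$$\prod_{i<a\le i'}s_a\le e^{-\alpha(i'-i)/4}$$

of $\mathcal V_{i'}$.

Fix $j$ and let $n_m=\lfloor mn/(j+1)\rfloor$. Since $t\ge\ell^2$, this distance is at most $1/D$ for $(i,i')=(n_m,n_{m+1})$ and large $D$. Start with $w_0'=b\in\mathcal K_0$. Let $w_m$ be the projection of $w_m'$ onto $\mathcal V_{n_{m+1}}$, and obtain $w_{m+1}'$ from $w_m$ by (17). Multiplication by $H$ does not increase $\|\cdot\|_H$, so induction gives

$$\|w_m\|\le\Lambda^m,\qquad \|w_m-H^mb\|_H\le C_j\Lambda^m\sqrt\rho\to0\qquad(m\le j).$$

Thus $\mathcal V_n$ approximates $f(H)b$ in $H$-norm for every fixed polynomial $f$. We have $\Psi(p)=\|H^\dagger b\|_H^2-\|p-H^\dagger b\|_H^2$ and $\|H^\dagger b\|_H^2\to g_\infty$. Hence $g_j-o(1)\le\operatorname{Gain}_n\le g_\infty+o(1)$ for every fixed $j$. Letting $j\to\infty$ proves (a).

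*(b)* In every round, Lemma 1 applies with $P=\mathrm{Id}$ and $u=b$. Let $R_0=(\mathrm{Id}+\varepsilon_1H)^{-1}$ and $v=R_0b$. Then

$$Q=v\kappa^\top+R_0\Gamma,\qquad \kappa_i\asymp\sqrt\alpha .$$

Apply Lemma 2 to $R_0b$ and $R_0Hv$. With $a=\rho^{-1/2}\kappa^\top y$, we obtain

$$\Psi(\rho^{-1/2}Qy)=\Psi(av)-\rho^{-1}\|R_0\Gamma y\|_H^2+o(1+a^2+\|y\|^2).$$

The matrix $R_0$ commutes with $H$, and its eigenvalues lie in $[1/2,1]$. By Lemma 2, the subtracted term is therefore of order $\|y\|^2$. Also, $v^\top Hv$ is bounded away from zero. This gives $\operatorname{Gain}_n\le\max_a\Psi(av)+o(1)$. Since $\|\kappa\|^2/\rho\asymp n\varepsilon\to\infty$, every bounded $a$ is attainable with $y\to0$, which gives equality.

Finally, along a subsequence on which $\varepsilon_1\to\bar\varepsilon$, the gain tends to

$$\frac{\big(\int(1+\bar\varepsilon x)^{-1}d\nu\big)^2}{\int x(1+\bar\varepsilon x)^{-2}d\nu}.$$

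This equals $g_1$ when $\bar\varepsilon=0$. By Cauchy–Schwarz it is strictly smaller than $\int x^{-1}d\nu$, because $x/(1+\bar\varepsilon x)$ is not $\nu$-almost everywhere constant. □
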